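# Marginal Classification Can Converge More Slowly Than Joint Classification in Multi-Response Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Zhang and Molstad (2024) obtained the rate $\epsilon^2=s\log(p)/n$ for classifying two categorical responses jointly under a sparse linear discriminant analysis (LDA) model. We show that this rate does not extend to marginal classification, where both responses are observed in training but only the first is predicted. We assume fixed numbers of categories $c_1,c_2\ge2$, a well-conditioned covariance matrix, cell probabilities bounded below, bounded and pairwise separated cell means, $4c_2\le s\le\sqrt p$, large $p$ and small $\epsilon$. The minimax excess risk then has order $\{s\log(p)/n\}^{c_2/(2c_2-1)}$. Suppose further that the means belonging to any two categories of the first response span at least $d$ dimensions, with $d$-th singular value bounded below. The rate becomes $\epsilon^2$ if $d>c_2$ and $\epsilon^2\log(1/\epsilon)$ if $d=c_2$. If $d<c_2$, it is $\epsilon^{1+1/\kappa}$ with $\kappa=\lfloor 2c_2/d\rfloor-1$, provided that $d\le2$ or $2c_2\ge d(2d+1)$. In the remaining cases our bounds do not match. One plug-in classifier attains all the upper bounds. The main tool is a rank-dependent sublevel set inequality for exponential sums.

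**Keywords:** Discriminant Analysis, Exponential Sums, Margin Condition, Minimax Lower Bound

## 1. Introduction

A model fitted to several categorical responses is often used to predict one of them at a time, as in multi-label classification under the Hamming loss. This article asks how quickly such a prediction rule can be learned from $n$ observations of a bivariate response $(Y_1,Y_2)\in[c_1]\times[c_2]$ and a predictor $\mathbf X\in\mathbb R^p$.

For a single response, the theory of sparse LDA is well developed. With sparsity $s$ and a signal of constant size, Cai and Zhang (2019) proved that the two-class minimax excess risk is $s\log(p)/n$ when $\log p\asymp\log(p/s)$. They also gave a multi-class upper bound of that order. Min et al. (2023) treated tensor predictors. Deng, Zhang and Molstad (2024), henceforth DZM, developed multi-response LDA and obtained the same rate for the strong misclassification rate of their joint classifier. They observed that the Bayes' rule for $Y_1$ alone is generally nonlinear, but gave no rate for learning it.

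This marginal rule compares Gaussian mixtures, as in mixture discriminant analysis (Hastie and Tibshirani, 1996), except that the component labels are observed in training. The parameters are therefore easy to estimate. The risk depends on how much probability lies where two class densities nearly tie. In the general theory of classification, this is specified by a margin assumption (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). Here we derive the worst margin that the model itself permits.

We find that predicting one response can be polynomially slower than predicting both. For two binary responses, under the assumptions of Section 4, the marginal minimax rate is $\{s\log(p)/n\}^{2/3}$. The exponent decreases to $1/2$ as $c_2$ grows. The worst models have collinear means, so we also ask how much is gained when the means span $d$ dimensions. The rate of DZM returns exactly when $d>c_2$. We determine the minimax rate for every $c_2$ when $d\le2$, and for all but finitely many $c_2$ when $d$ is any fixed integer.

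Section 2 describes the model and Section 3 the classifier. Section 4 states the results. Section 5 discusses more than two responses, related inequalities and the cases left open. All proofs are in the Appendix.

## 2. Model

### 2.1 Bivariate LDA Model and Notation

We call $k=(k_1,k_2)\in[c_1]\times[c_2]$ a cell, and take $o=(1,1)$ as the reference cell. The data are $n$ independent draws from

$$
\Pr(\mathbf Y=k)=\pi_k,\qquad \mathbf X\mid \mathbf Y=k\sim \mathrm N_p(\mu_k,\Sigma).
$$

Let $\Theta$ collect these parameters. The discriminant coefficients are $\beta_k=\Sigma^{-1}(\mu_k-\mu_o)$, and the standardized means are $a_k=\Sigma^{1/2}\beta_k$.

Throughout, $N=2c_2$ and $\epsilon=\{s\log(p)/n\}^{1/2}$. We write $B$ for the closed Euclidean unit ball and $\mathrm{vol}$ for Lebesgue measure. The positive constants $c,C,L$ may change from line to line. They never depend on $n,p,s$ or $\Theta$.

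### 2.2 Bayes' Rules

In the coordinates $z=\Sigma^{-1/2}(\mathbf X-\mu_o)$, the discriminant score of cell $k$ is

$$
D_k=\Big(\mathbf X-\frac{\mu_k+\mu_o}2\Big)^\top\beta_k+\log\pi_k
=a_k^\top z-\frac{\|a_k\|^2}{2}+\log\pi_k .
$$

The joint Bayes' rule maximizes $D_k$ over all cells. The conditional Bayes' rule maximizes it over the cells that agree with the observed response.

The function $e^{D_k}$ is the density of $(z,\mathbf Y=k)$ with respect to the standard Gaussian measure $\gamma$. The marginal Bayes' rule for $Y_1$ therefore maximizes $q_j=\sum_{k:k_1=j}e^{D_k}$ over $j\in[c_1]$. A classifier $\phi$ of $Y_1$ has excess misclassification probability

$$
\mathcal E_\Theta(\phi)=\int\big(\max_jq_j-q_\phi\big)\,d\gamma. \tag{1}
$$

A small example shows the difficulty. Let $c_1=c_2=2$, $p=1$, $\Sigma=1$ and $\pi_k=1/4$. Choose $0<a<1<b$ with $ae^{-a^2/2}=be^{-b^2/2}$. Give $Y_1=1$ the means $-a,b$, and give $Y_1=2$ the means $a,-b$. The difference of the two class densities is a positive multiple of

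$$
e^{-x^2/2}\big\{e^{-b^2/2}\sinh(bx)-e^{-a^2/2}\sinh(ax)\big\}.
$$

This has a triple zero at the origin, although the four cells are well separated. An estimation error of size $\epsilon$ can thus change the prediction on a set of probability of order $\epsilon^{1/3}$.

## 3. Methodology

We use the joint estimator of DZM, whose loss function comes from Mai et al. (2019). Let $\widehat\pi_k,\widehat\mu_k,\widehat\Sigma$ be the cell frequencies, the cell means and the pooled covariance matrix with divisor $n$. Define

$$
\widehat\beta\in\operatorname*{argmin}_{\beta:\,\beta_o=0}\ \sum_k\Big\{\frac12\beta_k^\top\widehat\Sigma\beta_k-(\widehat\mu_k-\widehat\mu_o)^\top\beta_k\Big\}+\lambda\mathcal P(\beta), \tag{2}
$$

where

$$
\mathcal P(\beta)=\sum_{j=1}^p\Big(\sum_{k_2}\|\beta_{[j,:,k_2]}\|_2+\sum_{k_1}\|\beta_{[j,k_1,:]}\|_2\Big).
$$

Let $\widehat D_k$ be $D_k$ with $(\beta,\mu,\pi)$ replaced by their estimates. The marginal plug-in classifier is

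$$
\widehat\phi=\operatorname*{argmax}_{j\in[c_1]}\sum_{k:k_1=j}e^{\widehat D_k}. \tag{3}
$$

It is defined arbitrarily if a cell is empty or (2) has no solution.

## 4. Statistical Properties

Fix $c_1,c_2\ge2$, a constant $v>1$ and an integer $1\le d\le N-1$. We make four assumptions.

**A1.** The eigenvalues of $\Sigma$ lie in $[v^{-1},v]$.

**A2.** Every $\pi_k$ is at least $v^{-1}$.

**A3.** For all distinct cells $k,l$, we have $v^{-1}\le\|a_k-a_l\|\le v$.

**A4.** For all distinct $j,j'\in[c_1]$, take the $N$ vectors $a_k$ with $k_1\in\{j,j'\}$ and subtract their average. The matrix with these columns has $d$-th largest singular value at least $(2v)^{-1}$.

Assumptions **A1** and **A2** are those of DZM. They require separation only from the reference cell. We require it for all pairs, so our slow rates are not caused by nearly coincident cells. When $d=1$, **A4** follows from **A3**.

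Let $\mathcal G_d$ be the set of parameters that satisfy **A1**–**A4** and for which each slice $\beta_{k_1\cdot}$ and $\beta_{\cdot k_2}$ involves at most $s$ predictors. In the notation of DZM, this sparsity condition is $\max(s_1^*,s_2^*)\le s$.

Set $\kappa=\lfloor N/d\rfloor-1$. For $0<t\le1$, define

$$
\omega_-(t)=\begin{cases}t,&N<2d,\\ t\log(e/t),&2d\le N<3d,\\ t^{1/\kappa},&N\ge3d.\end{cases}
$$

**Theorem 1** *Suppose that $4c_2\le s\le\sqrt p$ and $\epsilon\le1$, and that $v$ and $p$ exceed constants depending only on $c_1,c_2$. Then*

$$
\inf_{\widetilde\phi}\ \sup_{\Theta\in\mathcal G_d}\Pr\big\{\mathcal E_\Theta(\widetilde\phi)\ge c\,\epsilon\,\omega_-(\epsilon)\big\}\ge\frac12,
$$

*where the infimum is over all classifiers trained on the fully labeled sample.*

The models in the proof have $\Sigma=\mathbf I_p$ and known cell probabilities. They also satisfy all three assumptions of DZM.

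For the upper bound, we distinguish four ranges and define $\omega_+$ as follows.

| Range | Condition | $\omega_+(t)$ |
|---|---|---|
| R1 | $d>c_2$ | $t$ |
| R2 | $d=c_2$ | $t\log(e/t)$ |
| R3 | $d<c_2$, and either $d\le2$ or $N\ge d(2d+1)$ | $t^{1/\kappa}$ |
| R4 | all other cases | $t^{1/m_0}$, where $m_0=\lfloor 2N/(d+1)\rfloor-1$ |

**Theorem 2** *Let $\lambda=C_0\{\log(p)/n\}^{1/2}$ for a sufficiently large constant $C_0=C_0(c_1,c_2,v)$. If $p$ is sufficiently large and $\epsilon$ is sufficiently small, then the classifier (3) satisfies*

$$
\inf_{\Theta\in\mathcal G_d}\Pr\big\{\mathcal E_\Theta(\widehat\phi)\le C\,\epsilon\,\omega_+(\epsilon)\big\}\ge1-C/p .
$$

*With the same probability, the joint and conditional plug-in classifiers have excess risk at most $C\epsilon^2$.*

In R1–R3 we have $\omega_+=\omega_-$. Under the conditions of both theorems, the minimax rate in these ranges is therefore $\epsilon\,\omega_+(\epsilon)$, and (3) attains it without knowing $s$ or $d$.

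Taking $d=1$ gives the minimax rate when no rank assumption is made:

$$
\Big\{\frac{s\log(p)}n\Big\}^{c_2/(2c_2-1)}. \tag{4}
$$

The theorems also show that the rate $\epsilon^2$ is attainable over $\mathcal G_d$ if and only if $d>c_2$.

The bivariate simulations of DZM have $c_2=3$, for which every rank is covered. The exponent of $s\log(p)/n$ is $3/5$ for $d=1$ and $3/4$ for $d=2$. A logarithmic factor is lost for $d=3$, and nothing is lost for $d\ge4$.

Each difference $q_j-q_{j'}$ is a sum of $N$ exponentials. Theorem 2 rests on the following inequality for such sums.

**Theorem 3** *Let $N=2c_2\ge4$ and $f(x)=\sum_{i=1}^Nw_ie^{a_i^\top x}$ on $\mathbb R^r$, with real coefficients satisfying $0<\tau\le|w_i|\le1$. Suppose that the frequencies $a_i\in\mathbb R^r$ have norms at most $v$ and pairwise distances at least $v^{-1}$. Suppose also that their centered matrix has $d$-th singular value at least $(2v)^{-1}$. Then*

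$$
\mathrm{vol}\{x\in B:|f(x)|\le t\}\le C\tau^{-L}\omega_+(t),\qquad 0<t\le1,
$$

*where $C$ and $L$ depend only on $N,d,r,v$.*

In R3, the extremal frequencies lie on $d$ parallel lines. The polynomial dependence on $\tau$ lets us integrate the bound over the Gaussian tails, where the coefficients become very unequal.

## 5. Extensions and Comparisons

### 5.1 Extension to Three or More Responses

To predict $Y_1$ among $M$ responses, combine $Y_2,\dots,Y_M$ into one response and impose the assumptions on the resulting bivariate model. For a fixed number $M$ of binary responses, the exponent in (4) is $2^{M-1}/(2^M-1)$. It equals $8/15$ when $M=4$.

### 5.2 Comparison to Past Work

The case $d=1$ of Theorem 3 is not new. It follows by applying the Turán–Nazarov inequality (Nazarov, 1993) along lines, which gives the exponent $1/(N-1)$ whatever the rank. The exponents in the multivariate inequalities of Brudnyi (2001) and Friedland and Yomdin (2013) do not use the rank either. To our knowledge, the exponent $1/(\lfloor N/d\rfloor-1)$ and the marginal minimax rates above are new.

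Bihan et al. (2024) bound the multiplicity of a sparse hypersurface in terms of its dimension and number of terms. A multiplicity bound is all we use in R4, but it cannot give the sharp exponent in R3. Frequencies on skew lines can produce zeros of order about $2N/(d+1)$, and one must exploit the higher codimension of such zeros.

Our counting argument concerns Cayley–Bacharach point sets (see Levinson and Ullery, 2022), and uses the Kneser theorem of Mirandola and Zémor (2015). Our covering argument is an induction on scales, a method familiar from harmonic analysis (e.g., Bourgain and Guth, 2011). The passage from a margin bound to a risk bound follows Audibert and Tsybakov (2007). The use of Fano's inequality for excess risk follows Azizyan et al. (2013) and Cai and Zhang (2019).

### 5.3 The Remaining Range

We have not determined the rate in R4, and Theorem 1 is not always sharp there. For $c_1=2$, $c_2=5$ and $d=4$, consider

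$$
f(x)=(e^{x_1}-1)^2(2-e^{x_3})+(e^{x_2}-1)^3e^{x_4}.
$$

This sum has five positive and five negative terms, and $|f|\le C(x_1^2+|x_2|^3)$ on $B$. Using it in the proof of Theorem 1 gives the larger lower bound $c\epsilon^{11/6}$. We also leave open the case where the numbers of categories grow with $n$.

## Appendix A. Overview of Appendices

Appendix B proves Theorem 1. Appendix C deduces Theorem 2 from Theorem 3, which is proved in Appendix D.

## Appendix B. Proof of Theorem 1

We first construct a low-dimensional model with many near ties.

**Lemma A.1** *There exist $r\le N-1$, distinct points $a_k\in\mathbb R^r$ and weights $u_k>0$ with the following properties, where $q_j(x)=\sum_{k:k_1=j}u_ke^{a_k^\top x}$.*

*(i) $a_o=0$, and $1\le\|a_k\|^2\le2$ for $k\ne o$.*

*(ii) The points belonging to any two categories of $Y_1$ have affine dimension at least $d$.*

*(iii) $q_j\le q_2$ on $B$ for $j\ge3$.*

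*(iv) $\mathrm{vol}\{x\in B:|q_1-q_2|\le t\}\ge c\,\omega_-(t)$ for $0<t\le1$.*

**Proof of Theorem 1.** Rescale the $u_k$ so that the numbers $\pi_k=u_ke^{\|a_k\|^2/2}$ sum to one. Put $\Sigma=\mathbf I_p$ and $\rho=c_0\epsilon$, where $c_0\le1$ will be chosen below.

For $\theta\in\mathbb R^{p-r}$ of norm $\rho$, give cell $(1,2)$ the mean $(a_{12},\theta)$ and every other cell the mean $(a_k,0)$. Appending coordinates decreases neither distances nor singular values. Hence this model lies in $\mathcal G_d$ for large $v$, provided that $\theta$ has at most $s'=s-N\ge s/2$ nonzero entries. Its squared distances from the reference cell lie in $[1,3]$, as DZM require.

Choose $s'$ disjoint blocks of $b=\lfloor\sqrt p\rfloor$ coordinates in $\mathbb R^{p-r}$. Consider the vectors with one entry $\rho/\sqrt{s'}$ in each block and zeros elsewhere. Each agrees in more than $s'/2$ blocks with at most $2^{s'}b^{s'/2}$ of them. Greedy selection therefore gives a set $\mathcal T$ such that

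$$
\log|\mathcal T|\ge\frac{s'}2\log\frac b4\ge cs\log p,\qquad 0\le\theta^\top\theta'\le\frac{\rho^2}2\quad\text{for distinct }\theta,\theta'\in\mathcal T.
$$

Write $z=(x,y)\in\mathbb R^r\times\mathbb R^{p-r}$. The perturbation changes only the density of the first category, which becomes

$$
q_1^\theta(x,y)=q_1(x)+u_{12}e^{a_{12}^\top x}\big(e^{\theta^\top y-\rho^2/2}-1\big).
$$

Let $u_0\in(0,1]$ be a lower bound for $u_{12}e^{a_{12}^\top x}$ on $B$. For distinct $\theta,\theta'\in\mathcal T$, define

$$
E=\{x\in B:|q_1-q_2|\le u_0\rho/4\}\times\{y:\theta^\top y\ge\rho,\ \theta'^\top y\le-\rho\}.
$$

The standard normal variables $\theta^\top y/\rho$ and $\theta'^\top y/\rho$ have correlation in $[0,1/2]$. By (iv), $\gamma(E)\ge c\,\omega_-(\rho)$.

On $E$, property (iii) and $\rho\le1$ give

$$
q_1^\theta-\max_{j\ge2}q_j\ge u_0\rho/4,\qquad q_2-q_1^{\theta'}\ge u_0\rho/4 .
$$

Every prediction on $E$ thus loses at least $u_0\rho/4$ under one of the two models. By (1), every classifier satisfies $\mathcal E_\theta(\phi)+\mathcal E_{\theta'}(\phi)\ge2\delta$, where $\delta=c\rho\,\omega_-(\rho)$. In particular, it has excess risk below $\delta$ for at most one $\theta\in\mathcal T$.

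The Kullback–Leibler divergence between two training distributions is $n\pi_{12}\|\theta-\theta'\|^2/2\le n\rho^2$. Fano's inequality yields

$$
\max_{\theta\in\mathcal T}\Pr{}_\theta\{\mathcal E_\theta(\widetilde\phi)\ge\delta\}\ge1-\frac{c_0^2s\log p+\log2}{\log|\mathcal T|}.
$$

The right side is at least $1/2$ for small $c_0$ and large $p$. ∎

**Proof of Lemma A.1.** We construct $f=q_1-q_2$ with $c_2$ positive and $c_2$ negative coefficients. Replacing $f$ by $-f$ if necessary assigns the zero frequency to category 1.

Suppose first that $N\ge2d$, and write $x=(x_1,x')$. Choose affinely independent points $b_1=0,b_2,\dots,b_r\in\mathbb R^{r-1}$ of norm at most $1/2$, and integers $n_i$ with $n_1+\dots+n_r=N$. Take distinct nodes $\xi_{il}\in[1,5/4]$, except that $\xi_{11}=0$. Define

$$
f(x)=\sum_{i=1}^r\sigma_i\,g_i(x_1)e^{b_i^\top x'},\qquad
g_i(x_1)=\sum_{l=1}^{n_i}\frac{e^{\xi_{il}x_1}}{\prod_{l'\ne l}(\xi_{il}-\xi_{il'})}.
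$$

The function $g_i$ is a divided difference, so $g_i(x_1)=x_1^{n_i-1}/(n_i-1)!+O(x_1^{n_i})$. Its coefficients alternate in sign when the nodes are ordered. The frequencies of $f$ satisfy (i) and span $\mathbb R^r$.

If $N\ge3d$, take $r=d$ and all $n_i\ge\kappa+1$. An even number of the $n_i$ are odd, so we can choose $\sigma_i=\pm1$ to balance the signs. Then $|f|\le C|x_1|^\kappa$ on $B$, which gives (iv).

If $2d\le N<3d$, take $r=c_2$, all $n_i=2$, and nonzero $\sigma_i$ that sum to zero. Then $f=x_1G$ with $G$ analytic, $G(0)=0$ and $\nabla_{x'}G(0)=\sum_i\sigma_ib_i\ne0$. Hence $x_1$ and $G$ are part of a local coordinate system. In these coordinates, $\{|x_1G|\le t\}$ has volume at least $ct\log(e/t)$.

If $N<2d$, take $r=N-1$ and use zero and the standard basis vectors as frequencies. Let half the coefficients be $1$ and half be $-1$. Then $f(0)=0$ and $\nabla f(0)\ne0$, which gives (iv).

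Finally, give the categories $j\ge3$ generic points in the shell in (i), with weights small enough for (iii). Each of the first two categories has affine dimension at least $r-c_2$, so adding $c_2$ generic points makes it span $\mathbb R^r$. Any $N$ generic points also span $\mathbb R^r$. This proves (ii). ∎

## Appendix C. Proof of Theorem 2

The next lemma is essentially the estimation bound of DZM. We include a short proof because our **A3** differs from theirs.

**Lemma A.2** *Under the conditions of Theorem 2, with probability at least $1-C/p$, problem (2) has a solution, and each $\widehat D_k-D_k$ is an affine function of $z$ whose intercept and gradient have norm at most $C\epsilon$.*

**Proof of Theorem 2.** Fix a sample for which the conclusion of Lemma A.2 holds, and put $U=\epsilon^{-1}\sum_k|e^{\widehat D_k}-e^{D_k}|$. If the Bayes' rule predicts $j$ and (3) predicts $j'$, then $0\le q_j-q_{j'}\le\epsilon U$. By (1), it suffices to bound

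$$
I=\int|f|\,1\{|f|\le\epsilon U\}\,d\gamma
$$

for each $f=q_j-q_{j'}$.

Let $x$ be the projection of $z$ onto a subspace of dimension $r=c_1c_2$ containing all the $a_k$. The functions $f$ and $D_k$ depend only on $x$. Given $x$, the error $\widehat D_k-D_k$ is Gaussian under $\gamma$, with mean $O\{\epsilon(1+\|x\|)\}$ and variance $O(\epsilon^2)$. Since $|e^u-1|\le|u|e^{|u|}$, we obtain $\mathrm E_\gamma(U^3\mid x)\le Ce^{C\|x\|}$. Markov's inequality now gives

$$
I\le C\int\min\big(|f|,\epsilon^3/f^2\big)\,d\nu,\qquad d\nu=e^{C\|x\|-\|x\|^2/2}\,dx. \tag{5}
$$

For any $x_0$, the sum $e^{-v\|x_0\|}f(x_0+\cdot)$ satisfies the conditions of Theorem 3 with $\tau=ce^{-2v\|x_0\|}$. Cover $\mathbb R^r$ by unit balls centered on a lattice and sum the resulting bounds. The Gaussian factor dominates every factor $e^{C\|x_0\|}$, so

$$
\nu\{|f|\le t\}\le C\omega_+(t\wedge1)\qquad\text{for all }t>0 .
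$$

Split (5) over the sets $\{|f|\le\epsilon\}$ and $\{2^i\epsilon<|f|\le2^{i+1}\epsilon\}$, $i\ge0$. Since $\omega_+(2^i\epsilon\wedge1)\le2^i\omega_+(\epsilon)$,

$$
I\le C\epsilon\,\omega_+(\epsilon)\Big(1+\sum_{i\ge0}4^{-i}2^{i+1}\Big)\le C\epsilon\,\omega_+(\epsilon).
$$

For joint and conditional classification, apply the same argument to $f=e^{D_k}-e^{D_l}$. Here $|f|\le t$ implies $|D_k-D_l|\le Cte^{v\|x\|}$. The affine function $D_k-D_l$ has gradient of norm at least $v^{-1}$. Thus $\nu\{|f|\le t\}\le Ct$, and $I\le C\epsilon^2$. ∎

**Proof of Lemma A.2.** Put $h=\{\log(p)/n\}^{1/2}$. The norms $\|\beta_k\|_2$ are bounded by **A1** and **A3**. Hoeffding, Gaussian and Bernstein tail bounds show that, with probability at least $1-C/p$, the quantities

$$
|\widehat\pi_k-\pi_k|,\quad\|\widehat\mu_k-\mu_k\|_\infty,\quad|(\widehat\mu_k-\mu_k)^\top\beta_l|,\quad\|(\widehat\Sigma-\Sigma)\beta_k\|_\infty
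$$

are all at most $Ch$.

Given labels with no empty cell, $n\widehat\Sigma$ is Wishart with $n-c_1c_2$ degrees of freedom. By Theorem 1 of Raskutti et al. (2010) and **A1**, with probability at least $1-Ce^{-cn}$,

$$
\|\widehat\Sigma^{1/2}u\|_2\ge c\|u\|_2-Ch\|u\|_1\qquad\text{for all }u\in\mathbb R^p. \tag{6}
$$

Let $\mathcal S$ be the set of predictors that appear in $\beta$, so that $|\mathcal S|\le c_1s$. The penalty $\mathcal P$ is additive over predictors and is equivalent to the entrywise $\ell_1$ norm. For large $C_0$, the objective at a feasible point $\beta+\Delta$, minus its value at $\beta$, is therefore at least

$$
\frac12\sum_k\Delta_k^\top\widehat\Sigma\Delta_k+\frac\lambda2\mathcal P(\Delta_{\mathcal S^c})-\frac{3\lambda}2\mathcal P(\Delta_{\mathcal S}).
$$

If this is nonpositive, then $\|\Delta\|_1\le C\sqrt s\|\Delta\|_F$. For small $\epsilon$, (6) then gives $\|\Delta\|_F\le C\epsilon$. Hence a minimizer exists, and $\Delta=\widehat\beta-\beta$ obeys both bounds.

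The gradient of $\widehat D_k-D_k$ is $\Sigma^{1/2}\Delta_k$, and its intercept is

$$
-\tfrac12(\mu_k-\mu_o)^\top\Delta_k-\tfrac12(\widehat\mu_k-\mu_k+\widehat\mu_o-\mu_o)^\top(\beta_k+\Delta_k)+\log(\widehat\pi_k/\pi_k).
$$

All these terms are $O(\epsilon)$, since $h\|\Delta\|_1\le C\epsilon^2$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Preliminaries

For a function $g$, write $\|g\|=\sup_B|g|$. For a finite set $X$, let $\mathrm{rk}(X)$ be its affine dimension plus one, with $\mathrm{rk}(\emptyset)=0$. This rank is subadditive under unions. The frequencies of $f$ have rank at least $d+1$, and $\partial^\alpha f(0)=\sum_iw_ia_i^\alpha$.

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $G,H$ are continuous semialgebraic functions on a compact semialgebraic set and $H=0$ implies $G=0$, then $|G|^L\le C|H|$. Apply it with $G=\min_i|w_i|$ on the set of admissible frequencies, coefficients in $[-1,1]$ and orthonormal coordinate systems. This gives the following principle.

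**(L)** Let $H\ge0$ be a continuous semialgebraic function of finitely many derivatives of $f$, homogeneous of degree one. Suppose that $H>0$ at the origin for all admissible frequencies and nonzero coefficients, in all orthonormal coordinates. Then $H\ge c\tau^L$ at every point of $2B$, in all orthonormal coordinates.

The extension from the origin to $2B$ holds because translation multiplies each coefficient by a factor in $[e^{-2v},e^{2v}]$.

We also need five lemmas, which are proved in Section D.3.

**Lemma A.3** *Let $m\ge1$, and suppose that $g$ and its derivatives of order at most $m+1$ are bounded on $2B$ by a fixed constant. Then, for $0<\varrho\le1$ and $t>0$,*

$$
\mathrm{vol}\Big\{x\in B:|g(x)|\le t,\ \max_{|\alpha|\le m}|\partial^\alpha g(x)|\ge\varrho\Big\}\le C\varrho^{-L}t^{1/m}.
$$

**Lemma A.4** *Let $X$ be a finite subset of a Euclidean space, carrying nonzero real weights $w_x$. Suppose that $\sum_xw_xP(x)=0$ for all polynomials $P$ of degree at most $\ell$, where $\ell\ge2$. Then $|X|\ge(\ell+2)\,\mathrm{rk}(X)/2$.*

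**Lemma A.5** *In range R3 with $d\ge2$, there are positive integers $m,m'$, depending only on $N,d$, such that $1/m+1/m'>1/\kappa$ and the following hold in all orthonormal coordinates.*

*(a) $\partial^\alpha f(0)\ne0$ for some $|\alpha|\le m$.*

*(b) $\partial^\alpha f(0)\ne0$ for some $\alpha$ of one of two types: either $\alpha_1\le\kappa$ and $|\alpha|\le2\kappa-1$, or $\alpha_1=0$ and $|\alpha|\le m'$.*

Let $\mathcal F$ be the set of real exponential sums $g$ on $\mathbb R^r$ with at most $N$ terms, frequencies of norm at most $v$, and $\|g\|=1$. No separation or rank condition is imposed on $\mathcal F$.

**Lemma A.6** *Every $g\in\mathcal F$ satisfies $|\partial^\alpha g(0)|\le C^{|\alpha|+1}$. The closure $\overline{\mathcal F}$, under locally uniform convergence of all derivatives, is compact. Each of its members is a nonzero entire function whose derivatives of all orders, including order zero, span a space of dimension at most $N$.*

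For an invertible matrix $A$ with singular values $u_1\le\dots\le u_r$, and for $\eta\in(0,1)$, define

$$
\psi(A)=u_2^\eta\,u_3\cdots u_r=\|\wedge^{r-1}A\|^\eta\,\|\wedge^{r-2}A\|^{1-\eta}.
$$

The second expression shows that $\psi(AA')\le\psi(A)\psi(A')$.

**Lemma A.7** *Suppose that $r\ge2$, $\kappa\ge1$ and $N<\binom{\kappa+3}2$. Fix $\eta\in(0,1)$ and put $\zeta=\eta/2$. For each $g\in\mathcal F$ there is a finite family of invertible affine maps $S(x)=x_S+A_Sx$, with $x_S\in B$ and $\|A_S\|\le1/2$, such that*

$$
\mathrm{vol}\Big\{x\in B\setminus\bigcup_SS(B):|g(x)|\le t\Big\}\le Ct^{1/\kappa}\quad\text{for all }t>0, \tag{7}
$$

$$
\sum_S|\det A_S|\le\frac12,\qquad
\sum_S\psi(A_S)^{1+\zeta}\,|\det A_S|^{-\zeta}\,\|g\circ S\|^{\zeta/\kappa}\le\frac12. \tag{8}
$$

*The constant $C$ does not depend on $g$.*

### D.2 Proof of Theorem 3

**Range R4, and the case $d=1$.** Here $m_0=\lfloor2N/(d+1)\rfloor-1\ge3$ and $(m_0+2)(d+1)/2>N$. By Lemma A.4, some derivative of order at most $m_0$ is nonzero at the origin. Now apply (L) and Lemma A.3. When $d=1$, we have $m_0=\kappa$.

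**Ranges R1 and R2.** Let $q=3$ in R1 and $q=2$ in R2. Let $V$ have rows $(1,a_i^\top)$. If $f(0)=0$ and $\nabla f(0)=0$, then

$$
V^\top\mathrm{diag}(w)V=\mathrm{diag}\{0,\nabla^2f(0)\}.
$$

By Sylvester's inequality, this matrix has rank at least $2(d+1)-N\ge q$. By (L), at every point of $B$, one of $|f|$, $\|\nabla f\|$ and the $q$-th singular value of $\nabla^2f$ is at least $\varrho=c\tau^L$. Lemma A.3 with $m=1$ handles the first two possibilities.

Cover the remaining points by $C\varrho^{-r}$ balls of radius $c\varrho$, centered at such points. In one ball, let $y$ be the coordinates along the $q$ eigenvectors of the central Hessian whose eigenvalues are largest in absolute value. Fix the other coordinates. The Hessian varies by at most $\varrho/2$ on the ball, so

$$
\|\nabla_yf(y)-\nabla_yf(y')\|\ge\varrho\|y-y'\|/2 .
$$

Thus the set $\{\|\nabla_yf\|\le u\}$ has diameter at most $4u/\varrho$.

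Where $u/2<\|\nabla_yf\|\le u$, some partial derivative exceeds $u/4$ in absolute value. A nonzero real exponential sum with $N$ terms in one variable has at most $N-1$ zeros, so $f$ has at most $N$ monotone pieces on any line. By Fubini's theorem, the part of this region with $|f|\le t$ has $q$-dimensional volume at most $C(u/\varrho)^{q-1}t/u$.

Sum over dyadic $u$ between $\sqrt t$ and a constant, and add $C(\sqrt t/\varrho)^q$ for the region $\|\nabla_yf\|\le\sqrt t$. The total is at most $C\varrho^{-3}t$ if $q=3$, and at most $C\varrho^{-2}t\log(e/t)$ if $q=2$. Integrating over the other coordinates and summing over the balls proves the claim.

**Range R3 with $d\ge2$.** We first bound $f$ from below on ellipsoids, and then cover its sublevel sets by ellipsoids.

Let $T(x)=x_T+A_Tx$, where $x_T\in2B$ and $A_T$ has singular values $0<u_1\le\dots\le u_r\le1$. Then $g_T=(f\circ T)/\|f\circ T\|$ belongs to $\mathcal F$. In coordinates along the principal axes of $T(B)$, Lemma A.6 gives

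$$
\|f\circ T\|\ge c\,u^\alpha\,|\partial^\alpha f(x_T)|
$$

for each $\alpha$ of bounded order.

Apply (L) to each part of Lemma A.5. An index in (a) has $u^\alpha\ge u_1^m$. An index in (b) has $u^\alpha\ge u_1^\kappa u_2^{\kappa-1}$ or $u^\alpha\ge u_2^{m'}$. Moreover,

$$
\max(u_1^m,u_2^{m'})\ge(u_1u_2)^{\kappa'},\qquad\kappa'=(1/m+1/m')^{-1}<\kappa .
$$

Define $\eta\in(0,1)$ by $\kappa(1-\eta)=\max(\kappa-1,\kappa')$. In either case we obtain $\|f\circ T\|\ge c\tau^Lu_1^\kappa u_2^{\kappa(1-\eta)}$. Equivalently,

$$
R(T):=|\det A_T|\,\|f\circ T\|^{-1/\kappa}\le K\psi(A_T),\qquad K=C\tau^{-L/\kappa}. \tag{9}
$$

In this range $2d\le\kappa+3$, so $N<(\kappa+2)d\le\binom{\kappa+3}2$ and Lemma A.7 applies. Build a tree of affine maps rooted at the identity. The children of $T$ are the maps $T\circ S$, where $S$ runs over the family given by Lemma A.7 for $g_T$. At depth $i$ we have $\|A_T\|\le2^{-i}$, so every center lies in $2B$ and (9) holds at every node.

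By (8), the ellipsoids at depth $i$ have total volume at most $2^{-i}\mathrm{vol}(B)$. Almost every point of $B$ therefore lies in some $T(B)$ and in none of its children. Applying (7) at each node gives

$$
\mathrm{vol}\{x\in B:|f(x)|\le t\}\le Ct^{1/\kappa}\sum_TR(T).
$$

To bound the sum, set $\Phi(T)=\{K\psi(A_T)\}^{1+\zeta}R(T)^{-\zeta}$. By (9), $R(T)\le\Phi(T)$. We also have

$$
R(T\circ S)=R(T)\,|\det A_S|\,\|g_T\circ S\|^{-1/\kappa}.
$$

Together with (8) and the submultiplicativity of $\psi$, this yields $\sum_S\Phi(T\circ S)\le\Phi(T)/2$. Consequently,

$$
\sum_TR(T)\le2\Phi(\mathrm{id})=2K^{1+\zeta}\|f\|^{\zeta/\kappa}\le C\tau^{-L}.\qquad∎
$$

### D.3 Proofs of Lemmas

**Proof of Lemma A.3.** Cover $B$ by $C\varrho^{-r}$ balls of radius $c\varrho$. On each ball that meets the set, some directional derivative of order $j\le m$ has absolute value at least $c'\varrho$ throughout. The claim is trivial if $t\ge c'\varrho$, so assume otherwise. Then $j\ge1$.

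On each line in that direction, van der Corput's sublevel estimate bounds the measure of $\{|g|\le t\}$ by $C(t/\varrho)^{1/j}\le C(t/\varrho)^{1/m}$ (see Carbery et al., 1999). Integrate over lines and sum over balls. ∎

**Proof of Lemma A.4.** For subspaces $U,W\subseteq\mathbb R^X$, let $UW$ be the span of their pointwise products, and let $\mathrm{St}(U)=\{g:gU\subseteq U\}$. Theorem 3.3 of Mirandola and Zémor (2015) states that, for nonzero $U$ and $W$,

$$
\dim UW\ge\dim U+\dim W-\dim\mathrm{St}(UW). \tag{10}
$$

Let $V$ be the space of affine functions on $X$. Then $V^\ell$ is the space of polynomial functions of degree at most $\ell$. Its stabilizer is a unital subalgebra of $\mathbb R^X$, and so is spanned by the indicators of a partition $X_1,\dots,X_q$. Writing $V_i$ for the restriction of $V$ to $X_i$, we have $V^\ell=\bigoplus_iV_i^\ell$, and each $V_i^\ell$ has a one-dimensional stabilizer.

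For $j\le\ell$, we have $\mathrm{St}(V_i^j)\subseteq\mathrm{St}(V_i^\ell)$. Iterating (10) gives $\dim V_i^\ell\ge\ell(\rho_i-1)+1$, where $\rho_i=\mathrm{rk}(X_i)$. The restriction of $w$ to $X_i$ is nonzero and orthogonal to $V_i^\ell$. Hence

$$
|X_i|\ge\ell(\rho_i-1)+2=\frac{(\ell+2)\rho_i}2+\frac{(\ell-2)(\rho_i-2)}2 .
$$

In particular $|X_i|\ge2$, so $\rho_i\ge2$ and the last term is nonnegative. Sum over $i$. ∎

**Proof of Lemma A.5.** Write $a_i=(\xi_i,b_i)\in\mathbb R\times\mathbb R^{r-1}$. The set of distinct projections $b_i$ has rank at least $d$. For each projection $b$, put

$$
W_j(b)=\sum_{i:b_i=b}w_i\xi_i^j ,
$$

and call the least $j$ with $W_j(b)\ne0$ the *level* of $b$. By the Vandermonde determinant, the level is finite, and at least $j+1$ frequencies lie above a point of level $j$.

*Case 1: $N\ge d(2d+1)$.* Here $\kappa\ge2d\ge4$. Take $m=2\kappa-2$ and $m'=2\kappa+2$, and recall that $N<(\kappa+2)d$.

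If (a) fails, Lemma A.4 gives $N\ge\kappa(d+1)\ge(\kappa+2)d$, a contradiction.

Suppose that (b) fails. For $0\le j\le\kappa$, let $X_j$ be the set of points of level $j$ outside the affine hull of all points of lower level. Let $X_\infty$ be the set of points of level greater than $\kappa$. Then

$$
\sum_{j=0}^\kappa\mathrm{rk}(X_j)+|X_\infty|\ge d. \tag{11}
$$

The weights $W_0$ are supported exactly on $X_0$ and annihilate polynomials of degree at most $2\kappa+2$. By Lemma A.4, $|X_0|\ge(\kappa+2)\,\mathrm{rk}(X_0)$.

For $1\le j\le\kappa$ with $X_j$ nonempty, choose an affine function $h$ that vanishes at all points of lower level and nowhere on $X_j$. The weights $W_jh$ are supported exactly on $X_j$. They annihilate polynomials of degree at most $2\kappa-2-j$, and this degree is at least 2. By Lemma A.4, the number of frequencies above $X_j$ is at least

$$
\frac{(j+1)(2\kappa-j)}2\,\mathrm{rk}(X_j)\ge(\kappa+2)\,\mathrm{rk}(X_j).
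$$

The inequality holds at $j=1$ and $j=\kappa$, and so holds between them by concavity.

At least $\kappa+2$ frequencies lie above each point of $X_\infty$. Adding these counts and using (11) gives $N\ge(\kappa+2)d$, a contradiction.

*Case 2: $d=2$ and $N=2\kappa+2\ge6$.* Take $m=2\kappa-1$ and $m'=2\kappa+1$. If (a) fails, Lemma A.4 gives $N\ge3(2\kappa+1)/2>2\kappa+2$, a contradiction.

For (b), let $j$ be the smallest level. There are at least two distinct projections, so $j\le\kappa$. At most $N/(j+1)$ points have level $j$. Hence some polynomial $P$ of degree at most $N/(j+1)-1$ vanishes at all but exactly one of them, and $\sum_bW_j(b)P(b)\ne0$.

It follows that some nonzero derivative has $\alpha_1=j$ and $|\alpha|\le j+N/(j+1)-1$. For $j=0$, this bound equals $m'$. For $1\le j\le\kappa$, convexity shows that it is at most $\kappa+1\le2\kappa-1$. ∎

**Proof of Lemma A.6.** For a unit vector $e$, the function $u\mapsto g(ue)$ solves a monic constant-coefficient differential equation of order $N$, with characteristic roots in $[-v,v]$. Among solutions whose vector of initial data has norm one, the maximum absolute value on $[-1,1]$ is positive. It depends continuously on the roots and the initial data, so it is bounded below by compactness.

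Since $\|g\|=1$, the directional derivatives of $g$ at zero of order less than $N$ are therefore bounded. The differential equation gives $|\partial_e^jg(0)|\le C^{j+1}$ for all $j$. Polarization gives the stated bound for mixed derivatives.

The Taylor series of all $g\in\mathcal F$ are thus dominated by $Ce^{C\|x\|_1}$. This proves compactness, and every limit is entire and has norm one. Finally, any $N+1$ derivatives of $g\in\mathcal F$ are linearly dependent, and linear dependence passes to limits. ∎

**Proof of Lemma A.7.** Fix $F\in\overline{\mathcal F}$. Let $Z$ be the compact set of points of $B$ where $F$ vanishes to order greater than $\kappa$. The order of vanishing is bounded on $B$.

We use two facts from Bierstone and Milman (1988). A bounded semianalytic set is a finite union of connected semianalytic analytic submanifolds. A compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension. By the first fact, $Z$ is a finite union of connected pieces, each of dimension less than $r$, on each of which the order of vanishing is constant.

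*Step 1: pieces of dimension $r-1$ are flat.* Suppose that such a piece, with order $\ell>\kappa$, is not contained in a hyperplane. Its unit normal $\mathbf n$ is then not locally constant. There are therefore linear forms $L_1,L_2$ such that $L_2(\mathbf n)/L_1(\mathbf n)$ takes infinitely many values.

Let $P$ be a nonzero polynomial in two variables of degree $j\le\ell$, with leading form $P_j$. Choose a point $z$ of the piece where $P_j\{L_1(\mathbf n),L_2(\mathbf n)\}\ne0$. The leading Taylor form of $F$ at $z$ is a nonzero multiple of $\{\mathbf n^\top(x-z)\}^\ell$. Hence $P\{L_1(\partial),L_2(\partial)\}F$ has a nonzero Taylor term of degree $\ell-j$.

The map from $P$ to this derivative of $F$ is thus injective. The derivatives of $F$ then span at least $\binom{\ell+2}2\ge\binom{\kappa+3}2>N$ dimensions, contradicting Lemma A.6.

So each piece of dimension $r-1$ is open in a hyperplane. By analyticity, $F$ vanishes to order greater than $\kappa$ on that entire hyperplane.

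*Step 2: covering $Z$.* Let $\delta<1/2$. In this step the constants $C_F$ may depend on $F$ but not on $\delta$.

Cover the part of each such hyperplane in $B$ by the interiors of at most $C_F$ ellipsoids centered on that part. Give them semi-axes $1/2$ along the hyperplane and $\delta$ across it. On each ellipsoid, $|F|\le C_F\delta^{\kappa+1}$. Together they contribute at most $C_F\delta$ and $C_F\delta^{\zeta/\kappa}$ to the two sums in (8).

The closure of the remaining pieces has dimension at most $r-2$. By the second fact above, it is covered by $C_F\delta^{2-r}$ open balls of radius $\delta$ centered in $B$. They contribute at most $C_F\delta^2$ to the first sum. Their contribution to the second is at most

$$
C_F\,\delta^{2-r}\,\delta^{(r-2+\eta)(1+\zeta)-r\zeta}=C_F\,\delta^{\eta^2/2}.
$$

Choose $\delta$ so that both sums for $F$ are at most $1/4$.

*Step 3: uniformity.* On the compact part of $B$ outside the interiors of these ellipsoids and balls, $\max_{|\alpha|\le\kappa}|\partial^\alpha F|$ is bounded below by a positive constant. For all $g$ in a neighborhood of $F$, the same family therefore satisfies (8). By Lemma A.3, it also satisfies (7) with a common constant. Finitely many such neighborhoods cover $\overline{\mathcal F}$, and we take the largest of their constants. ∎
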